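# Which Models Can Forget? A Sharp Threshold for Unlearning in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate unlearning tries to remove training samples from a model by editing its weights. We determine how well a neural network can fit its data and still admit such an edit. The setting is any architecture with boundedly many first-layer units, trained on signal-plus-Gaussian-noise data with sample size proportional to dimension. There is a sharp threshold $L^*$ in the training loss, given by a dimension-free control problem. Every level above $L^*$ is reached by a learner that can forget $n_f=o(n)$ of its $n$ samples exactly, with a weight change of order $\sqrt{n_f/n}$. Below $L^*$ an uncertainty principle holds. The released model carries a constant amount of information per deleted sample, either about what the sample contained or, at a fixed resolution in weight space, about which sample it was. Nothing is assumed about the training method or the computing power. Consequently, below $L^*$ every small edit fails to unlearn. So does every method that depends continuously on the deletion request, however far it moves the weights.

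## 1 Introduction

Machine unlearning asks for a model that behaves as though certain training samples had never been used. Retraining achieves this. Most practical methods instead edit the trained weights, by a Newton step, by fine-tuning, or by gradient ascent on the samples to be removed. The basic question is which trained models can be repaired in this way.

Chang and Khanna (2026) approach this question through linear stability. They linearize descent–ascent at a minimum, give coherence conditions under which the iterates escape, and argue that memorization makes escape easier. That analysis concerns one algorithm near one point, and leaving a minimum does not show that anything has been erased. It leaves open whether a model can resist every such method.

**Our approach.** We measure forgetting by information and quantify over all training procedures. Two quantities describe a released model. *What* is the information it holds about the contents of the deleted samples. *Who* is the information that its coarse position in weight space holds about their identities. Doing nothing has Who $=0$, and retraining has What $=0$. A successful small edit would make both vanish. We find the training loss at which this becomes impossible.

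**Contributions.**

1. *Which models can forget?* We identify a threshold $L^*$ above which both quantities can be zero, and below which their sum is linear in the number of deleted samples (Theorem 3.4).
2. *Which methods does this rule out?* Below $L^*$, small edits admit no useful certificate. Descent–ascent also fails, from any starting model and even when it travels far (Corollaries 3.5 and 3.6).
3. *How does memorization affect forgetting?* For smooth convex losses, $L^*$ is the optimal loss. For a single nonconvex neuron, almost every level of memorization between chance and interpolation lies below $L^*$ (Theorem 3.7).

## 2 Related Work

**Theory of unlearning.** Exact and certified unlearning were developed by Ginart et al. (2019), Guo et al. (2020) and Sekhari et al. (2021). Golatkar et al. (2020) measure forgetting by information, and Ullah et al. (2021) connect it with stability and couplings. For convex problems, Van Waerebeke et al. (2025) bound the computation and Regehr et al. (2026) the statistical error. Radić et al. (2026) prove memorization lower bounds for unlearners without access to the retained data. Our unlearner may use all the data. Chang and Khanna (2026) and Mavrothalassitis et al. (2025) analyze descent–ascent updates such as that of Kurmanji et al. (2023). Zhao et al. (2024) observe empirically that memorized samples are harder to unlearn.

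**Algorithmic thresholds.** Montanari and Zhou (2024, 2026) describe what approximate message passing achieves on Gaussian data in terms of stochastic control. The learner in Theorem 3.4(a) is of their type, and we do not claim it as new.

Matching barriers for Lipschitz algorithms come from the branching form of the overlap gap property of Gamarnik and Sudan (2017). See Huang and Sellke (2023, 2025a) for spin glasses, and Huang, Sellke and Sun (2026), the closest earlier work, for projection pursuit. Sellke (2025) treats stable algorithms for pure spherical spin glasses. All these barriers restrict the map from data to weights. In Theorem 3.4(b) that map is arbitrary and may return a global minimizer. Only two mutual informations are constrained.

Our proof borrows three ideas:

- Positivity from reversibility (Huang and Sellke, 2025b).
- Uniform concentration over many directions (Subag, 2024; Huang and Sellke, 2023).
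- Reducing a covariance by noisy observations (Eldan, 2020).

## 3 Theory

### 3.1 Background

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $x^{\otimes2}=xx^\top$.

**Definition 3.1 (Data and network).** A sample is $z=(y,g)\sim P$. Here $y$ has a fixed law on a Euclidean space with finite second moment, and $g\sim\mathcal N(0,\mathrm{Id}_d)$ is independent of $y$. The parameters are $\theta=(a,W)$, where $a$ has fixed dimension and $W\in\mathbb R^{d\times k}$ with $k$ fixed. The feasible set is
$$\Theta=\{(a,W):(a,W^\top W)\in\mathcal K\},$$
where $\mathcal K$ is a fixed nonempty compact set of pairs $(a,Q)$ with $Q\succeq0$. The loss of a sample is $\ell(a,y,W^\top g)$. The function $\ell$ is continuous, and $|\ell(a,y,x)|\le C(1+|y|+|x|)$ for $a$ in any bounded set.

The vector $y$ holds the label and the signal coordinates. The vector $a$ holds the weights on those coordinates and all later layers. This covers ReLU networks of any fixed width and depth. It includes the signal-plus-noise CNN of Kou et al. (2023), used by Chang and Khanna, with fixed signal strength, fixed noise variance and bounded filters.

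The dataset $S$ has $n=n_r+n_f$ independent samples. The forget set $D_f$ is a uniformly random set of $n_f$ indices, independent of $S$, and $D_r$ is its complement. We write $S_f,S_r$ for the two parts of $S$, and $L_f,L_r,L_S$ for the average losses on $S_f,S_r,S$. Throughout,
$$d\to\infty,\qquad n_r/d\to\alpha\in(0,\infty),\qquad 1\le n_f\le n_r.$$

### 3.2 Information Measures for Unlearning

A learner produces $\theta$, and any stored state, without seeing $D_f$. An unlearner then sees everything and releases $\theta'$. We call any joint law of $(S,D_f,\theta')$ obtained in this way a *pipeline*.

**Definition 3.2 (What and Who).** With $\mathsf I$ denoting mutual information,
$$\mathrm{What}=\mathsf I(\theta';S_f\mid S_r,D_f),\qquad 
\mathrm{Who}_c=\inf\big\{\mathsf I(m;D_f\mid S):\ \mathbb E\min(1,|m-\theta'|)\le c\big\}.$$
The infimum is over random weights $m$ defined jointly with the pipeline.

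Exact unlearning has What $=0$. We call an unlearner *$c$-local* if $\mathbb E\min(1,|\theta-\theta'|)\le c$. Taking $m=\theta$ shows that it has $\mathrm{Who}_c=0$.

**Definition 3.3 (Schedules and the threshold).** A *schedule* consists of vectors $\sigma_1,\dots,\sigma_J\in\mathbb R^k$, a filtration $\mathcal G_0\subset\dots\subset\mathcal G_J$, and random variables such that:

- $y$ has its given law and is $\mathcal G_0$-measurable.
- $Z_j\sim\mathcal N(0,1)$ is $\mathcal G_j$-measurable and independent of $\mathcal G_{j-1}$.
- $U_j$ is real and $\mathcal G_{j-1}$-measurable, and $(\mathbb E\,U_jU_l)_{j,l}\preceq\mathrm{Id}$.

The threshold is
$$L^*=\inf\ \mathbb E\,\ell\Big(a,\ y,\ \sum_{j}\sigma_j\big(Z_j+U_j/\sqrt\alpha\big)\Big),$$
taken over all schedules and all $a$ with $(a,\sum_j\sigma_j^{\otimes2})\in\mathcal K$.

A schedule builds the weights one direction at a time. Each direction adds fresh Gaussian noise $Z_j$ to a sample's pre-activations, together with a correction $U_j$ that is chosen before this noise is seen.

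### 3.3 The Unlearning Threshold

For $\eta>0$, let $\mathcal E_\eta$ be the event that $\theta'\in\Theta$ and $L_r(\theta')\le L^*-\eta$.

**Theorem 3.4 (Sharp threshold).** Fix $\eta>0$.

**(a)** If $n_f=o(n)$, there are a polynomial-time learner and unlearner with the following properties. With probability tending to one, $\theta$ and $\theta'$ lie in $\Theta$ and have retain loss at most $L^*+\eta$. Moreover, What $=0$ and $|\theta-\theta'|=O_{\mathbb P}(\sqrt{n_f/n})$. In particular, $\mathrm{Who}_c=0$ for every $c>0$ and all large $d$.

**(b)** There is $c>0$ such that, for all large $d$, all $1\le n_f\le n_r$ and every pipeline,
$$\mathbb P(\mathcal E_\eta)\ge\eta\quad\Longrightarrow\quad \mathrm{What}+\mathrm{Who}_c\ \ge\ c\,n_f .$$

*Discussion.* Part (b) is the main result. If both quantities were small, we could resample one data point and follow it by a small, time-reversible change of weights. Iterating gives a random walk on pairs of datasets and weights. Averaging the weights over a suitable stretch of this walk leaves an object with the same reversibility property. Repeating the operation writes the model as a sum of small, unpredictable increments, starting from weights that are almost independent of the final data. Random matrix theory then shows that these increments act on the data as a schedule does.

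We now apply the theorem to common unlearning strategies, with $c$ as in part (b).

**Small edits.** An unlearner is $(\varepsilon,\delta)$-certified if some kernel $q$ satisfies
$$\mathbb P(\theta'\in A\mid S,D_f)\le e^\varepsilon q(A\mid S_r,D_f)+\delta\quad\text{for all }A.$$
This is implied by the usual comparison with retraining. Let $h_2$ be the binary entropy.

**Corollary 3.5.** If a $c$-local unlearner is $(\varepsilon,\delta)$-certified and $\mathbb P(\mathcal E_\eta)\ge\delta+\eta$, then
$$\varepsilon\ \ge\ c\,n_f-\log\tfrac1{1-\delta}-h_2(\min(\delta,\tfrac12)).$$

**Stored models.** Suppose the unlearner chooses one of $e^{cn_f/2}$ models computed before the request and edits it $c$-locally. Then $\mathrm{Who}_c\le cn_f/2$. Hence $\mathbb P(\mathcal E_\eta)\ge\eta$ still forces What $\ge cn_f/2$.

**Descent–ascent.** Let $i$ be uniform in $D_f$. Call an unlearner *$c$-continuous* if, given $(S,D_f,i)$, its outputs for the requests $D_f$ and $D_f\setminus\{i\}$ can be coupled so that $\mathbb E\min(1,\text{distance})\le c$. This does not limit how far the weights move from $\theta$.

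**Corollary 3.6.** A $c$-continuous unlearner with $\mathbb P(\mathcal E_\eta)\ge\eta$ has What $\ge c\,n_f$. In particular, this applies to
$$\theta_{t+1}=\theta_t-\gamma_t\big[(1-\rho)\nabla L_r(\theta_t)-\rho\nabla L_f(\theta_t)\big]+\xi_t,\tag{1}$$
started at any trained model and run for up to $c'\log n$ steps, for some $c'>0$. Here we assume:

- The gradient of $\ell$ in $(a,x)$ is bounded and Lipschitz, uniformly in $y$.
- The steps $\gamma_t$ are bounded, $\rho\in[0,1]$, and the noise $\xi_t$ is independent of the data and the request.
- Either $\rho=0$ or $n_f/n$ is bounded below.

Each step may be followed by projection onto a fixed convex set.

Escape from the original minimum therefore does not settle the matter. Wherever (1) ends, it has either lost the fit below $L^*$ or kept information about the forget set.

### 3.4 Memorization and Forgetting

Suppose $\Theta$ is convex, and $\ell$ is convex in $(a,x)$ and smooth as in Corollary 3.6. Projected gradient descent on $L_r$ from a fixed point has What $=0$, and comes within any fixed tolerance of the optimum in boundedly many steps. By Corollary 3.6 and Theorem 3.4(a), $\min_\Theta L_r\to L^*$ in probability. So for such losses no level resists unlearning.

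Without convexity the gap can be almost as large as possible.

**Theorem 3.7 (Memorization that cannot be edited away).** Let $y$ be a uniform sign, $k=1$, $|w|=1$ and $\ell=\frac12(1-y\cos\omega x)$. Fix $\alpha>1$ and $\eta>0$. For every sufficiently large $\omega$, with probability tending to one,
$$\min_wL_r(w)\le\eta,\qquad\text{whereas}\qquad L^*\ \ge\ \frac12-\frac{1+\sqrt{\log\alpha}}{2\sqrt\alpha}.$$

*Discussion.* The population loss is $1/2$ for every $w$, so all progress in this example is memorization. For large $\alpha$, the neuron can memorize almost all labels, while models that forget through small edits can barely beat chance. Chang and Khanna find that memorization eases escape from a minimum. When forgetting is measured by information, memorization beyond $L^*$ is what obstructs it.

## 4 Impact Statement

This work is theoretical. It shows that, for some trained models, a small or continuous update that preserves the fit cannot remove the information about deleted data. A rise in the forget loss should therefore not be accepted on its own as evidence of deletion.

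## A Appendix

### A.1 Discussion about assumptions

The first-layer width and the weight norms are bounded, and the noise is Gaussian. The constant $c$ comes from compactness and is not explicit. As in certified unlearning, information is measured for an observer who knows the retained data. We do not provide an efficient attack.

Montanari and Zhou (2024) expect message passing to be optimal among polynomial-time algorithms for problems of this kind. If they are right, every efficiently reachable loss is also reachable by a model that can forget, and the obstruction concerns the remaining levels. Our results do not use this conjecture.

### A.2 Conventions for the proofs

Constants $C$ depend only on the model and on $\alpha$, and constants $C_\beta$ may also depend on $\beta$. We pass to subsequences freely. Eigenvectors, couplings and minimizers are chosen measurably.

Let $G$ have rows $g_i$. A dataset of size $n$ is *regular* if $\|G\|\le C_0\sqrt n$ and $\sum_i|y_i|^2\le C_0n$. For large $C_0$ this has probability tending to one. On regular datasets, with $\theta$ bounded, the vectors $(y_i,W^\top g_i)$ have bounded mean square. Continuity and linear growth of $\ell$ then give:

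**(R)** The average loss changes by $o(1)$ if $\theta$ moves by $o(1)$, or if $o(n)$ samples are removed.

### A.3 From unlearning to reversible steps

A *state* is a pair $X=(S,m)$ of a dataset and weights. A *move* $(i,z)$ overwrites sample $i$ with $z$. Let $\nu=\mathrm{Unif}[n]\otimes P$.

**Definition A.1 (Link).** A *link* is a sequence, indexed by $n$, of random triples $(X,I,X')$ whose laws are invariant under swapping $X$ and $X'$. The datasets $S,S'$ agree outside slot $I$, and
$$|m-m'|\to0\text{ in probability},\qquad \mathrm{TV}\big(\mathrm{law}(X,I,z'_I),\ \mathrm{law}(X)\otimes\nu\big)\to0.\tag{2}$$
The link is *on* $\mathcal A=(\mathcal A_n)$ if $X\in\mathcal A_n$ almost surely.

Two operations produce links.

*Symmetrizing.* If a triple and its reversal both satisfy (2), their equal mixture is a link, by convexity of total variation.

*Restricting.* Suppose $\liminf\mathbb P(X\in E_n)>0$ and $\mathbb P(X\in E_n,X'\notin E_n)\to0$. Conditioning on $X,X'\in E_n$ then preserves (2). In particular, let a finite-dimensional statistic $f(X)$ converge in law, with $f(X)-f(X')\to0$ in probability, and let $f_0$ lie in the support of the limit. Restrict to balls around $f_0$ whose boundaries are null for the limit, and shrink them slowly. This gives a link on which $f\to f_0$ uniformly.

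**Lemma A.2.** Suppose Theorem 3.4(b) fails. Then there are a sequence with $n/d\to\alpha$, a pair $(a,Q)\in\mathcal K$ and a number $L_0<L^*$ with the following property. For any sets $\mathcal S_n$ of regular datasets with probability tending to one, there is a link on states $(S,W)$ with $S\in\mathcal S_n$ and, uniformly,
$$W^\top W\to Q,\qquad L_S(a,W)\to L_0.$$

*Proof.* There are pipelines and weights $m$, with $c=c_d\to0$, such that
$$\mathbb P(\mathcal E_\eta)\ge\eta,\qquad \mathbb E\min(1,|m-\theta'|)\le c,\qquad \mathrm{What}+\mathsf I(m;D_f\mid S)\le cn_f.$$
Project $m$ and $\theta'$ onto a fixed ball containing $\Theta$. This preserves all three properties.

Order $D_f$ at random as $i_1,\dots,i_{n_f}$. By the chain rule, the two informations add up to
$$\sum_j\Big[\mathsf I(m;i_j\mid S,i_{<j})+\mathsf I\big(\theta';z_{i_j}\mid S_r,(z_{i_l})_{l>j},i_1,\dots,i_{n_f}\big)\Big].$$
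Among the last $\lceil\sqrt c\,n_f\rceil$ values of $j$, some summand is at most $\sqrt c$. Fix this $j$ and discard the samples $i_{<j}$. From now on, $S$ is the remaining dataset, $n=n_r(1+o(1))$ is its size, and $I$ is the position of $i_j$ in it.

Each of $I$ and $z_I$ is independent of the variables on which its information term is conditioned. Dropping some of those variables therefore cannot increase the term, and
$$\mathsf I(S,m;I)+\mathsf I(\theta',S_{-I},I;z_I)\to0.$$
Given $(\theta',S_{-I},I)$, draw an independent copy $(z_I',m')$ of $(z_I,m)$. The resulting triple is invariant under swapping. Both $m$ and $m'$ approach $\theta'$ in probability, and Pinsker's inequality gives the second part of (2). So we have a link.

Write $m=(a,W)$ and let $f=(a,W^\top W,L_S(m))$. By (R), $f(X)-f(X')\to0$ in probability, and a subsequential limit law of $f$ gives mass at least $\eta$ to $\mathcal K\times(-\infty,L^*-\eta]$. Choose a point $(a,Q,L_0)$ of its support in that set. Restrict first to $\mathcal S_n$ and then to this point. Finally, drop the coordinate $a$ from the state. ∎

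### A.4 Removing a small increment

**Definition A.3 (Fan).** A *$\delta$-fan* from $\mathcal A'$ to $\mathcal A$, with rate $\upsilon$ and covariance $\Delta$, is a sequence of Markov kernels. From each $(S,W)\in\mathcal A'_n$ it produces $u=u(S,W)$ moves and an increment $V$ with $|V|\le4\delta$. The new dataset and the weights $W+V$ form a state in $\mathcal A_n$. Uniformly over starting states:

- **(F1)** $u/n\to\upsilon$, and the law of the moves has relative entropy $o(n)$ with respect to $\nu^{\otimes u}$.
- **(F2)** $\|\mathbb E\,\mathrm{vec}(V)^{\otimes2}\|\to0$.
- **(F3)** $V^\top V\to\Delta$ in probability.

Condition (F2) implies $|\mathbb EV|\to0$ and $\|\mathbb EVV^\top\|\to0$.

**Lemma A.4.** Let $0<\delta\le1/4$. Suppose there is a link on $\mathcal A$, on which $S\in\mathcal S_n$ and $W^\top W\to Q$ uniformly. Then there is a link on some $\mathcal A'$ with the same properties and limit $Q'$. There is also a $\delta$-fan from $\mathcal A'$ to $\mathcal A$ with covariance $\Delta=Q-Q'$ and rate $\upsilon\le4$, such that
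$$\operatorname{tr}\Delta\ge\delta^2/4\qquad\text{or}\qquad\upsilon\ge1.$$

*Proof.* **Step 1: a reversible walk.** Choose $\varepsilon\to0$ with $\varepsilon\ge1/n$ that bounds both $\mathbb P(|W-W'|>\varepsilon)$ and the distance in (2). Let $\mu$ and $p$ be the laws of $X$ and $(X,I,z_I')$. Let $f$ be the density of $p\wedge(\mu\otimes\nu)$ with respect to $p$. Multiply the law of the link by
$$f(X,I,z'_I)\,f(X',I,z_I)\,\mathbf 1\{|W-W'|\le\varepsilon\}.$$
The result is symmetric and has mass at least $1-3\varepsilon$. It equals $\mu\otimes K$ for a reversible sub-Markov kernel $K$, whose law of moves is dominated by $\nu$.

The *cost* of a random path, given some information, is its expected conditional relative entropy with respect to the $K$-walk from its first state. Costs are nonnegative and obey the chain rule. They decrease when less information is given, and they dominate the relative entropy of the moves with respect to products of $\nu$.

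**Step 2: a time scale.** Let $T_t$ be the symmetric operator on $L^2(\mu)$ with kernel $K^t(x,dx')\mathbf 1\{|W-W'|\le\delta\}$, and let $\lambda_t=\|T_t\|$. Take a power of two $t_0\in[\varepsilon^{-1/2},2\varepsilon^{-1/2})$ and put $\Lambda=\sqrt{t_0}$. For large $n$ we have $T_{t_0}=K^{t_0}$, so $\lambda_{t_0}\ge(1-3\varepsilon)^{t_0}$.

Let $t$ be the first of $t_0,2t_0,4t_0,\dots$ for which either $t\ge n$ or
$$\lambda_{2t}\le e^{-\Lambda}\lambda_t^2.\tag{3}$$
Up to that time, $(\Lambda-\log\lambda_s)/s$ decreases at each doubling of $s$. Hence $\log(1/\lambda_t)=o(t)$. Also $t<2n$.

**Step 3: a tilted path.** Write $T=T_t$ and choose a unit vector $h\ge0$ with $\|Th\|^2\ge\lambda_t^2/2$. Weight the $K$-paths $X_0,\dots,X_{2t}$ started from $\mu$ by
$$h(X_0)\,\mathbf 1\{|W_0-W_t|\le\delta\}\,\mathbf 1\{|W_t-W_{2t}|\le\delta\}\,h(X_{2t})\big/\|Th\|^2.$$
This defines a probability law, which we use from now on. It is invariant under reversal, and its two halves are independent and identically distributed given $X_t$.

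Given $X_0$, the path has density $h(X_{2t})/T^2h(X_0)$ on its support. The forward and backward costs are equal, and their sum is $2\,\mathbb E\log(h/T^2h)(X_0)$. The state $X_0$ has density $h\,T^2h/\|Th\|^2$. By Jensen's inequality, each cost is at most $\log(2/\lambda_t^2)=o(t)$.

Put $w=W_{2t}$. If (3) holds, then $\mathbb P(|W_0-w|\le\delta)\le\lambda_{2t}/\|Th\|^2\le2e^{-\Lambda}$. Two points of a ball of radius $\delta/2$ are within $\delta$ of each other. So any $b$ that is conditionally independent of $w$ given $X_t$ satisfies
$$\mathbb P(|w-b|\le\delta/2)\le(2e^{-\Lambda})^{1/2}.\tag{4}$$

**Step 4: noisy observations.** Put $\gamma^2=\sqrt\Lambda/t$. We define signs $J_0,\dots,J_{t-1}$ recursively. Let $\mathcal F_s$ be generated by the path up to time $s$ and by $J_{<s}$. Set
$$b_s=\mathbb E[w\mid\mathcal F_s],\qquad\Sigma_s=\mathrm{Cov}(\mathrm{vec}\,w\mid\mathcal F_s),$$
and let $e_s$ be a top unit eigenvector of $\Sigma_s$. Given the whole path and $J_{<s}$, draw $J_s\in\{\pm1\}$ with mean $\gamma\langle w-b_s,e_s\rangle$. Both $w$ and $b_s$ lie within $2\delta$ of $W_0$, so this mean is at most $\gamma$ in absolute value. Each sign therefore carries at most $\gamma^2$ nats about the path.

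Since $\mathbb E[(b_{s+1}-b_s)J_s\mid\mathcal F_s]=\gamma\Sigma_se_s$,
$$\gamma^2\sum_{s<t}\mathbb E\|\Sigma_s\|^2\le\sum_{s<t}\mathbb E|b_{s+1}-b_s|^2\le1.\tag{5}$$
Let $D_s$ be the cost of the remaining path given $\mathcal F_s$, and $d_s$ the cost of its next step. The chain rule gives $d_s+D_{s+1}\le D_s+\gamma^2$. Hence
$$\max_{s\le t}D_s\le\kappa,\qquad\sum_{s<t}d_s\le\kappa,\qquad\text{where }\kappa=\log(2/\lambda_t^2)+\sqrt\Lambda=o(t).\tag{6}$$

We also have $\mathsf I(w;\mathcal F_t\mid X_t)\le t\gamma^2=\sqrt\Lambda$. Apply the inequality $\mathbb P(E)\le(\mathrm{KL}(\mathbb P\|\mathbb P')+\log2)/\log(1/\mathbb P'(E))$, where $\mathbb P'$ makes $w$ and $\mathcal F_t$ conditionally independent given $X_t$. By (4), when (3) holds,
$$\max_{s\le t}\mathbb P(|w-b_s|\le\delta/2)\to0.\tag{7}$$

**Step 5: a new link.** The mean $b_s$ says little about the next move, but it may remember earlier ones. For the backward direction we replace it by an estimate built from futures.

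Choose a power of two $M\to\infty$ so slowly that $M^2\kappa/t\to0$ and $M/\sqrt\Lambda\to0$. Split $[0,t]$ into $M$ equal windows. By (5), one window $[s_0,s_1]$ has $\mathbb E|b_{s_1}-b_{s_0}|^2\le1/M$. Given $\mathcal F_{s_1}$, draw $M$ fresh independent continuations of the path, and let $\bar w$ be the average of their final weights. Then $\mathbb E|\bar w-b_s|^2\le2/M$ throughout the window.

The continuations have total cost at most $M\kappa$, so $\mathsf I(\bar w;\mathcal F_{s_1}\mid X_{s_1})\le M\kappa$. The backward path from $X_{s_1}$, given $(X_{s_1},\bar w)$, thus has cost at most $(M+1)\kappa$. Let $d'_s$ be the cost of the step from $s+1$ to $s$ given $(X_{s+1},\bar w)$. These costs sum to at most $(M+1)\kappa$. Averaging over the window and using (5) and (6), we find $s\in[s_0,s_1)$ with
$$d_s+d_s'+\mathbb E\|\Sigma_s\|^2+\mathbb E\|\Sigma_{s+1}\|^2\to0.$$
By Pinsker's inequality, the states $(S_s,b_s)$ and $(S_{s+1},\bar w)$ satisfy (2) in both directions. Symmetrizing gives a link.

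**Step 6: the fan.** From $(S_s,b_s)$, follow the remaining path and put $V=w-b_s$. From $(S_{s+1},\bar w)$, follow a fresh continuation given $\mathcal F_{s+1}$, with final weights $\tilde w$, and put $V=\tilde w-\bar w$. In each case the kernel is the conditional law given the starting state.

In both cases $|V|\le4\delta$. The number of moves is $2t-s$ or $2t-s-1$, which lies in $[t,4n]$. On average, their relative entropy is at most $\kappa=o(n)$. The norm in (F2) is on average at most $\mathbb E\|\Sigma_s\|$ in the first case, and at most $\mathbb E\|\Sigma_{s+1}\|+2/M$ in the second.

By Markov's inequality, (F1) and (F2) hold uniformly on a set of states of probability tending to one. When (3) holds, (7) also gives $|V|\ge\delta/2-o(1)$ with probability tending to one, uniformly on such a set. Restrict the link to this set, and restrict again so that $W^\top W\to Q'$.

By (F2), $W^\top V\to0$ in mean square. Hence $V^\top V\to Q-Q'$ in probability. If (3) holds then $\operatorname{tr}\Delta\ge\delta^2/4$. Otherwise $t\ge n$, and so $\upsilon\ge1$. ∎

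### A.5 How a fan acts on Gaussian data

We use the following theorem of Schultz (2005), the real case of Haagerup and Thorbjørnsen (2005).

**Strong convergence.** Take finitely many independent $p\times p$ matrices with independent $\mathcal N(0,1/p)$ entries. For any self-adjoint polynomial in them and their transposes, with fixed matrix coefficients, the top eigenvalue converges almost surely as $p\to\infty$. The limit is the top of the spectrum of the same polynomial in free circular elements.

Free circular elements can be represented on the full Fock space as $s_e+s_e'^*$, where all the $s_e,s_e'$ are isometries with mutually orthogonal ranges.

Call a slot *kept* by a fan if none of its moves overwrites that slot.

**Lemma A.5.** For each small $\beta>0$ there are sets $\mathcal S_n$ of regular datasets, with probability tending to one, with the following property. Consider any $\delta$-fan from datasets in $\mathcal S_n$, with rate $\upsilon<\beta$ and covariance $\Delta$. For large $n$ and every starting state, there are random vectors $B_1,\dots,B_n\in\mathbb R^k$, defined jointly with the fan, such that:

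- $B_i=0$ unless slot $i$ is kept.
- Given that slot $i$ is kept, $B_i$ has mean zero, covariance $\Delta$ and fourth moment at most $C_\beta\delta^4$.
- With $g'$ ranging over the Gaussian parts of the moves,
$$\frac1n\,\mathbb E\Big[\sum_i(V^\top g_i-B_i)^{\otimes2}+\sum_{g'}(V^\top g')^{\otimes2}\Big]\preceq\frac\Delta\alpha+C\beta^{1/3}\delta^2\,\mathrm{Id}.\tag{8}$$

*Proof.* Rescale so that $|V|\le1$. Put $R=C_0/\sqrt\beta$, and partition $\{0\preceq\Sigma\preceq R^2\mathrm{Id}_k\}$ into $r=r(\beta)$ cells of diameter at most $\beta$.

**Step 1: a measure of error.** For weights $\pi_0,\dots,\pi_r\ge0$ and positive semidefinite matrices $\mathbf M=(\Gamma,M_0,\dots,M_r)$, define
$$\Phi_\pi(\mathbf M)^2=\min\sum_{l=0}^r\mathbb E|x_l-b_l-u_l|^2.$$
The minimum is over random vectors in $\mathbb R^k$ with
$$\mathbb Ex_l^{\otimes2}=M_l,\qquad\mathbb Eb_l^{\otimes2}=\pi_l\Gamma,\qquad\sum_l\mathbb Eu_l^{\otimes2}\preceq\Gamma/\alpha.$$
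Only second moments matter, so the vectors may be taken to be centered Gaussians. The function $\Phi$ is continuous, and $\Phi^2$ is convex and homogeneous in $\mathbf M$. It has three further properties.

1. If $\mathbf M,\mathbf M'$ share $\Gamma$, and $M_l,M_l'$ are the second moments of jointly defined $x_l,x_l'$, then $|\Phi(\mathbf M)-\Phi(\mathbf M')|^2\le\sum_l\mathbb E|x_l-x_l'|^2$. This follows by gluing couplings.
2. $|\Phi_\pi-\Phi_{\pi'}|^2\le\operatorname{tr}\Gamma\sum_l|\pi_l-\pi_l'|$. This follows by rescaling the $b_l$.
3. If $\pi_0=0$, then $\Phi$ does not increase when positive semidefinite parts of $M_0$ are discarded or transferred to other $M_l$. Indeed, replace $u_0$ by its linear regression $Ax_0$, and use an independent triple $(x,0,Ax)$ for each part.

For a matrix whose rows are divided into classes $G_0,\dots,G_r$, put
$$\mathbf M(V)=\big(V^\top V,\ (V^\top G_l^\top G_lV/n)_l\big).$$

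**Step 2: square blocks.** Fix an integer $q$ and let $p=\lceil d/q\rceil$. Suppose each $G_l$ consists of $r_l\times q$ independent standard Gaussian $p\times p$ blocks, with $r_l$ fixed. Put $\pi_l=r_l/(q\alpha)$. We claim that
$$\mathbb E\sup_{|V|\le1}\Phi_\pi(\mathbf M(V))\to0.\tag{9}$$

In the Fock model, $G/\sqrt n$ becomes $(q\alpha)^{-1/2}(\mathbf s+\mathbf s')$, where $\mathbf s=(s_{ij})$ and $\mathbf s'=(s_{ij}'^*)$. Orthogonality of the ranges gives $\mathbf s_l^*\mathbf s_l=r_l$ for the rows of class $l$, and $\mathbf s'\mathbf s'^*=q$.

Apply these operators to a $k$-tuple of vectors with real Gram matrix $\Gamma$. The first summand has Gram matrix $\pi_l\Gamma$ in class $l$, and the second has total Gram matrix at most $\Gamma/\alpha$. So in the Fock model, $\mathbf M$ always lies in the closed convex cone $\{\Phi_\pi=0\}$.

Take a linear functional that is nonpositive on this cone. Its supremum over $\{\mathbf M(V):|V|\le1\}$ is the positive part of the top eigenvalue of a quadratic polynomial in the blocks. By strong convergence it tends to zero. A finite net of unit functionals shows that the distance from $\mathbf M(V)$ to the cone tends to zero uniformly in $V$. Continuity and the bound $\Phi\le C(1+\|G\|/\sqrt n)$ give (9).

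**Step 3: all partitions at once.** Fix a partition $\mathcal P$ of $[n]$ into classes $1,\dots,r$ with proportions $\pi_l$, and set $\pi_0=0$. Let $G'$ consist of $\lceil\beta n\rceil$ further Gaussian rows. For a set $E$ of at most $2\beta n$ indices, move the rows in $E$ to class $0$ and put $G'$ there too. Call the resulting tuple $\mathbf M(V,E,G')$, and let
$$\varphi(G,G')=\sup_{V,E}\Phi_\pi(\mathbf M(V,E,G')).$$

Choose $q$ so that $rp\le\beta n$. For fixed $E$, move fewer than $p$ further rows of each class to class $0$, and pad class $0$ and the columns, so that Step 2 applies. By properties 2 and 3, the expected supremum over $V$ is at most $C\sqrt\beta+o(1)$. By property 1, this supremum is $n^{-1/2}$-Lipschitz in $(G,G')$. There are at most $e^{C\beta\log(1/\beta)n}$ sets $E$, so Gaussian concentration gives $(\mathbb E\varphi^2)^{1/2}\le C\beta^{1/3}$.

Put $\zeta=\beta/(4\log r)$. Let $\Psi_{\mathcal P}(G)$ be the supremum of $\Phi_\pi(\mathbb E\,\mathbf M(V,E,G'))$ over all joint laws of $(V,E,G')$ such that
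$$|V|\le1,\qquad|E|\le2\beta n,\qquad\|\mathbb EVV^\top\|\le\zeta,\qquad\mathrm{KL}(\mathrm{law}(G')\,\|\,\text{Gaussian})\le\beta n.$$
Convexity of $\Phi^2$ and Talagrand's Gaussian transport inequality $W_2^2\le2\,\mathrm{KL}$ give
$$\Psi_{\mathcal P}(G)\le(\mathbb E_{G'}\varphi^2)^{1/2}+\sqrt{2\beta},$$
where $G'$ is Gaussian on the right. Hence $\mathbb E\Psi_{\mathcal P}\le C\beta^{1/3}$.

The family of laws does not depend on $G$, so $\Psi_{\mathcal P}$ is $\sqrt{\zeta/n}$-Lipschitz by property 1. It exceeds its mean by $\sqrt\beta$ with probability at most $r^{-2n}$. There are only $r^n$ partitions. We may therefore take $\mathcal S_n$ to be the regular datasets with $\max_{\mathcal P}\Psi_{\mathcal P}\le C\beta^{1/3}$.

**Step 4: the vectors $B_i$.** Fix a starting state of the fan and put $x_i=V^\top g_i$. Let $E$ consist of the overwritten slots and those with $|x_i|>R$. Regularity gives $|E|\le2\beta n$. Let $G'$ consist of the rows $g'$, padded with independent Gaussian rows. By (F1) and (F2), this law is admissible in Step 3 for large $n$.

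Put $\bar x_i=x_i\mathbf 1\{i\notin E\}$ and $\Sigma_i=\mathbb E\bar x_i^{\otimes2}$. Classify $i$ by the cell containing $\Sigma_i$, and let $\bar\Sigma_l$ be the average over class $l$. Write $\mathbb E\mathbf M=(\Gamma,(M_l)_l)$, so that $\Gamma\to\Delta$.

In an optimal coupling for $\Phi$, the cross moment of the first two vectors in class $l\ge1$ has the form $\pi_l\bar\Sigma_l^{1/2}O_l\Gamma^{1/2}$ with $\|O_l\|\le1$. Let $A$ be the sum of these cross moments. Since $\Phi\le C\beta^{1/3}$,
$$\sum_{l\ge0}M_l+\Gamma-A-A^\top\preceq\Gamma/\alpha+C\beta^{1/3}\mathrm{Id}.\tag{10}$$

For $i$ in class $l$, set $T_i=\Delta^{1/2}O_l^\top(\Sigma_i^{1/2}+\beta\,\mathrm{Id})^{-1}$. Since $\|\Sigma_i^{1/2}-\bar\Sigma_l^{1/2}\|\le\sqrt\beta$,
$$\|T_i\|\le1/\beta,\qquad T_i\Sigma_iT_i^\top\preceq\Delta,\qquad\frac1n\sum_i\Sigma_iT_i^\top=A+O(\sqrt\beta)+o(1).$$
Let $p_i$ be the probability that slot $i$ is kept, and put $\mu_i=\sqrt{p_i}\,T_i\,\mathbb E[\bar x_i\mid\text{kept}]$. Then $|\mu_i|\le1$. When the slot is kept, define
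$$B_i=\sqrt{p_i}\,T_i\bar x_i-\mu_i+\xi_i.$$
The first two terms have conditional mean zero and conditional covariance at most $\Delta$. The independent centered Gaussian $\xi_i$ raises that covariance to $\Delta$. The fourth moment is at most $C_\beta$ because $|\bar x_i|\le R$.

Finally,
$$\mathbb E\,x_iB_i^\top=\sqrt{p_i}\,\Sigma_iT_i^\top-\mathbb E[x_i\mathbf 1_{\text{kept}}]\,\mu_i^\top.$$
The averages over $i$ of $1-p_i$, $\mathbb E|x_i|^2$ and $|\mathbb Ex_i|^2$ are at most $\beta$, $C$ and $o(1)$ respectively. By Cauchy–Schwarz, the average of $\mathbb Ex_iB_i^\top$ is $A+O(\sqrt\beta)+o(1)$. Expanding the left side of (8) and applying (10) completes the proof. ∎

### A.6 Proof of Theorem 3.4(b)

Suppose the statement fails, and take $(a,Q,L_0)$ from Lemma A.2. We construct schedules with $\sum_j\sigma_j^{\otimes2}=Q$ whose values approach $L_0<L^*$.

**Step 1: a sequence of fans.** Fix $\beta$, take $\mathcal S_n$ from Lemma A.5, and fix $\delta$. Apply Lemma A.4 repeatedly, a total of $N=\lceil4\operatorname{tr}Q/\delta^2\rceil+\lceil1/\delta\rceil$ times. Start at any state of the last set obtained, and run the fans back to the original set.

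Number the stages $1,\dots,N$ in the order in which they are run, with increments $V_j$, covariances $\Delta_j$ and rates $\upsilon_j$. Let $V_0$ be the starting weights and $\Delta_0$ their limiting Gram matrix. Then $\sum_{j\ge0}\Delta_j=Q$. At most $4\operatorname{tr}Q/\delta^2$ stages have $\operatorname{tr}\Delta_j\ge\delta^2/4$, so $\sum_j\upsilon_j\ge1/\delta$.

Call stage $j$ *light* if $\upsilon_j<\beta$, and *heavy* otherwise. At light stages, attach the vectors of Lemma A.5. Let $\mathcal F_j$ be the history through stage $j$.

**Step 2: following one slot.** Let $I$ be an independent uniform slot. Its *status* at stage $j$ is either "kept" or the last sample that the stage writes there.

**(S)** Given $(\mathcal F_{j-1},I)$, the law of this status is within expected total variation $o(1)$ of $e^{-\upsilon_j}\delta_{\rm kept}+(1-e^{-\upsilon_j})P$.

To prove (S), take $\mathcal F_{j-1}$-measurable test functions $\psi_i$ with values in $[0,1]$. Changing one move changes $n^{-1}\sum_i\psi_i(\text{status}_i)$ by at most $2/n$. Under independent moves, this average is therefore sub-Gaussian with variance proxy $O(1/n)$. By (F1) and the variational formula for relative entropy, its mean under the fan differs by $o(1)$. Optimizing over the $\psi_i$ gives (S).

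Let $(y,g)$ be the final sample in slot $I$. Let $\tau$ be the stage that wrote it, with $\tau=0$ if it was there at the start. Put $x=\sum_{j\ge0}V_j^\top g$. The final state lies in the set from Lemma A.2, so
$$\mathbb E\,\ell(a,y,x)\to L_0,\qquad\mathbb E(|y|^2+|x|^2)\le C.$$
Let $\hat y=y$ if $\tau\ge1$, and let $\hat y$ be a fresh draw otherwise. Define $(B_j,Y_j)$ for $0\le j\le N$ as follows.

| Case | $B_j$ | $Y_j$ |
|---|---|---|
| $j<\tau$ | $V_j^\top g$ | $0$ |
| light $j=\tau$ | fresh $\mathcal N(0,\Delta_j)$ | $V_j^\top g$ |
| light $j>\tau$ | vector of slot $I$ from Lemma A.5 | $V_j^\top g-B_j$ |
| heavy $j\ge\tau$, or $j=\tau=0$ | fresh $\mathcal N(0,\Delta_j)$ | $0$ |

By (S), $\mathbb P(\tau\le j)\to\exp(-\sum_{l>j}\upsilon_l)$. In particular, $\limsup\mathbb P(\tau=0)\le e^{-1/\delta}$. For $j\ge1$, regularity gives $\mathbb E[|V_j^\top g|^2;\tau\le j]\le C\delta^2$. Cauchy–Schwarz and a geometric sum over the heavy stages yield
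$$\limsup_n\ \mathbb E\Big[\big|x-\textstyle\sum_j(B_j+Y_j)\big|;\ \tau\ge1\Big]\le C_\beta\delta.\tag{11}$$

**Step 3: the limit $n\to\infty$.** Pass to a joint limit in law. In the limit $\hat y$ has the law from Definition 3.1, by (S). Let $\mathcal H_j$ be generated by $\tau$, $\hat y$ and $(B_l,Y_l)_{l\le j}$. The limit has two properties.

**(i)** Given $\mathcal H_{j-1}$, the vector $B_j$ has mean zero and covariance $\Delta_j$. It is conditionally Gaussian for $j=0$, and has conditional fourth moment at most $C_\beta\delta^4$ for $j\ge1$.

This is clear for the fresh vectors. On $\{\tau=t\}$ with $t>j$, (S) shows that $(y,g)$ is asymptotically a draw from $P$ independent of $\mathcal F_{t-1}$. By (F2) and (F3), $V_l^\top V_{l'}\to\Delta_l\mathbf 1\{l=l'\}$. So the vectors $B_l$ with $l<t$ become independent Gaussians, independent of $y$.

It remains to consider light $j>\tau$. The earlier variables are then functions of $(\mathcal F_{j-1},I)$ and fresh draws. By (S), being kept after stage $j$ is asymptotically independent of $(\mathcal F_j,I)$. Given that the slot is kept at stage $j$, Lemma A.5 supplies the moments. The fourth-moment bound lets the first two moments pass to the limit.

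**(ii)** For all $v_1,\dots,v_N\in\mathbb R^k$,
$$\mathbb E\Big(\sum_jv_j^\top Y_j\Big)^2\le\sum_jv_j^\top\big(\Delta_j/\alpha+C\beta^{1/3}\delta^2\,\mathrm{Id}\big)v_j.\tag{12}$$

To prove this, define $Y_j$ before the limit for every sample that appears in one of the $N+1$ datasets. If light stage $j$ writes the sample, put $Y_j=V_j^\top g$. If the sample occupies slot $i$ at the start of light stage $j$, put $Y_j=V_j^\top g-B_i$. Otherwise put $Y_j=0$. This agrees with the table for the final samples.

The left side of (12) is at most $1/n$ times the sum of the same quantity over all these samples. For a sample present at the start of light stage $j$,
$$\mathbb E[Y_j\mid\mathcal F_{j-1}]=\mathbb E[V_j\mid\mathcal F_{j-1}]^\top g.$$
The squares of these means sum to $o(n)$, so cross terms between different stages vanish. The diagonal terms are bounded by (8). Fatou's lemma gives (12) in the limit.

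**Step 4: Gaussian increments.** Fix an integer $M$ and take $\delta$ small. Group the stages $1,\dots,N$ into $M$ nearly equal consecutive blocks. Write $B^b,Y^b,\Delta^b$ for the sums over block $b$. Since $N\le C/\delta^2$, we have $\|\Delta^b\|\le C/M$.

The conditional covariances in (i) are deterministic, and the conditional third moments sum to at most $C_\beta\delta$. Lindeberg's replacement argument and smoothing therefore show that the law of $B^b$, given the history before its block, is within Wasserstein-1 distance $C_\beta\delta^{1/3}$ of $\mathcal N(0,\Delta^b)$.

Using conditional couplings and fresh randomness, we obtain vectors $Z^b\sim\mathcal N(0,\mathrm{Id}_k)$ with
$$\mathbb E|B^b-(\Delta^b)^{1/2}Z^b|\le C_\beta\delta^{1/3}.$$
Each $Z^b$ is independent of the history before block $b$ together with all earlier $Z$'s. Likewise, write $B_0=\Delta_0^{1/2}Z^0$.

By (12), we can write $Y^b=(\Delta^b/\alpha+\varepsilon_b\mathrm{Id})^{1/2}U^b$, where $\varepsilon_b>0$, $\sum_b\varepsilon_b\le C\beta^{1/3}$, and the stacked vector $U$ satisfies $\mathbb EU^{\otimes2}\preceq\mathrm{Id}$. Let $\sigma$ be the $k\times kM$ matrix with blocks $(\Delta^b)^{1/2}$. Then
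$$\mathbb E\Big|\sum_bY^b-\sigma U/\sqrt\alpha\Big|^2\le k\sum_b\varepsilon_b\le C\beta^{1/3}.$$

**Step 5: delaying the corrections.** The vector $U^b$ is known only at the end of block $b$, whereas a schedule needs it beforehand. Write $\sigma^\top\sigma=A+A^\top+D$, with $A$ strictly block lower triangular and $D$ block diagonal. Choose $\lambda=M/C$ so that $\lambda\|D\|\le1$, and put
$$R=\lambda A(\mathrm{Id}+\lambda A)^{-1}.$$
For $v=(\mathrm{Id}+\lambda A)u$ we have $Rv=\lambda Au$ and $v-Rv=u$. Therefore
$$|v|^2-|Rv|^2=|u|^2+\lambda\big(|\sigma u|^2-u^\top Du\big)\ge\lambda\,|\sigma(v-Rv)|^2.$$
Thus $\|R\|\le1$ and $\|\sigma-\sigma R\|^2\le C/M$. Since $R$ is strictly block lower triangular, block $b$ of $RU$ is known before block $b$. Also $\mathbb E(RU)^{\otimes2}\preceq\mathrm{Id}$. With $Z=(Z^1,\dots,Z^M)$, the vector
$$\tilde x=\Delta_0^{1/2}Z^0+\sigma\big(Z+RU/\sqrt\alpha\big)$$
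is therefore the output of a schedule with total matrix $Q$.

Let $\delta\to0$ first, and then let $M\to\infty$ and $\beta\to0$. By (11) and the estimates in Steps 4 and 5, $(y,x)-(\hat y,\tilde x)\to0$ in probability. All these vectors have uniformly bounded second moments. Hence $\mathbb E\ell(a,\hat y,\tilde x)\to L_0<L^*$, contradicting Definition 3.3. ∎

### A.7 Proof of Theorem 3.4(a)

Choose $a$ and a schedule with value less than $L^*+\eta/2$. Constants in this proof may depend on this choice. We first make three modifications, each changing the value by an arbitrarily small amount.

1. Let $\Gamma$ be the Gram matrix of $U$. On an independent event of small probability $p$, placed in $\mathcal G_0$, replace $U$ by an independent centered Gaussian with covariance $(\mathrm{Id}-(1-p)\Gamma)/p$. The $U_j$ are now orthonormal.
2. By successive conditional sampling, write $U_j=f_j(y,\omega,Z_1,\dots,Z_{j-1})$, where $\omega$ is an independent uniform vector.
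3. Approximate the $f_j$ in $L^2$ by bounded Lipschitz functions, and apply Gram–Schmidt.

Draw independent $\omega_1,\dots,\omega_n$. Define $u_j,h_j\in\mathbb R^n$ and $v_j\in\mathbb R^d$ by
$$u_{j,i}=f_j(y_i,\omega_i,h_{1,i},\dots,h_{j-1,i}),$$
$$v_j=\frac{G^\top u_j}{\sqrt{nd}}-\sqrt\alpha\sum_{l<j}\mathbb E[U_jZ_l]\,v_l,\qquad h_j=Gv_j-\frac{u_j}{\sqrt\alpha}.$$
This is approximate message passing with Lipschitz nonlinearities. Its state evolution (Javanmard and Montanari, 2013) gives two limits in probability. First, $\langle v_j,v_l\rangle\to\mathbb EU_jU_l=\mathbf 1\{j=l\}$. Second, the empirical law of $(y_i,\omega_i,h_{1,i},\dots,h_{J,i})$ converges to the law of $(y,\omega,Z_1,\dots,Z_J)$.

With $V=(v_1,\dots,v_J)$, the learner outputs $a$ and
$$W=V(V^\top V)^{-1/2}(\sigma_1,\dots,\sigma_J)^\top.$$
With probability tending to one, this is well defined and lies in $\Theta$. Since $Gv_j=h_j+u_j/\sqrt\alpha$, its loss converges to the value of the schedule.

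The unlearner replaces $S_f$ by fresh synthetic samples from $P$ and repeats the computation with the same $\omega_i$. Its output does not use $S_f$, so What $=0$. By (R), both models have the required retain loss.

To bound their distance, replace $G$ in the iteration by its nearest point in the convex set $\{\|G\|\le C_0\sqrt n\}$. With probability tending to one this changes nothing. By induction on $j$, the matrix $V$ is then $Cn^{-1/2}$-Lipschitz in $G$, and changing $n_f$ of the $y_i$ moves it by at most $C\sqrt{n_f/n}$.

Since $V$ has $dJ$ coordinates, its Jacobian in $G$ has squared Frobenius norm $O(1)$. The rows in the random set $D_f$ carry an expected fraction $n_f/n$ of this. By the Gaussian Poincaré inequality, resampling them changes $V$ by $O(n_f/n)$ in mean square. The map $V\mapsto W$ is Lipschitz near orthonormal frames, which completes the proof. ∎

### A.8 Proofs of Corollaries 3.5 and 3.6

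*Corollary 3.5.* Let $p$ be the law of $\theta'$ given $(S,D_f)$. Keep $\theta'$ with probability $\min(1,e^\varepsilon\,dq/dp)$, and otherwise raise a flag. The flag has conditional probability at most $\delta$. Set $m=\theta$ if it is not raised, and replace both $m$ and $\theta'$ by $0$ if it is.

The modified pipeline has $\mathbb P(\mathcal E_\eta)\ge\eta$. Comparison with the kernel $(1-\delta)q+\delta\cdot(\text{flag})$ gives What $\le\varepsilon+\log\frac1{1-\delta}$. Since $\theta$ is independent of $D_f$ given $S$, $\mathrm{Who}_c$ is at most the entropy of the flag. Apply Theorem 3.4(b). ∎

*Corollary 3.6.* Apply Theorem 3.4(b) to the dataset indexed by $D_r\cup\{i\}$, with forget set $\{i\}$. Take $m$ to be the output for the request $D_f\setminus\{i\}$. Given $S$ and that request, $m$ is independent of $i$, so $\mathrm{Who}_c=0$ in this smaller problem. Therefore
$$\mathsf I(\theta';z_i\mid S_r,D_f,i)\ge c.$$
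The forgotten samples are independent, so their individual informations sum to at most What. This gives What $\ge cn_f$.

For the iteration (1) on a regular dataset, each step is $C$-Lipschitz in $\theta_t$. Moving one sample between the two sets changes a step by $O(n^{-1/2})$. With shared noise, the two outputs after $t$ steps differ by at most $C^tn^{-1/2}$. This tends to zero for $t\le c'\log n$. ∎

### A.9 Proof of Theorem 3.7

**The threshold.** Put $s=\omega^{-2}\log\alpha$, which is less than one for large $\omega$. In any schedule, split one Gaussian term so that the final Gaussian terms have total variance $s$. The output becomes $x=x'+\xi+Y$, where $\xi\sim\mathcal N(0,s)$ is independent of $(y,x')$, and the later corrections $Y$ satisfy $\mathbb EY^2\le s/\alpha$. Hence
$$|\mathbb E\,y\cos\omega x|\le e^{-\omega^2s/2}+\omega\sqrt{s/\alpha}=\frac{1+\sqrt{\log\alpha}}{\sqrt\alpha}.$$

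**The optimum.** Assume $\eta<1$, condition on the labels, and write $n=n_r$. By a volume bound, there is a set $\mathcal N$ of at least $(\sqrt\omega/C)^{d-1}$ unit vectors with $|\langle w,w'\rangle|\le1-1/\omega$ for distinct members.

For such a pair, the phases $\omega\langle g,w\rangle$ and $\omega\langle g,w'\rangle$ modulo $2\pi$ have Fourier coefficients
$$e^{-\omega^2|jw+lw'|^2/2}\le e^{-\omega(j^2+l^2)/2},\qquad(j,l)\in\mathbb Z^2.$$
Their joint density is therefore within a factor $1\pm Ce^{-\omega/2}$ of uniform.

Count the $w\in\mathcal N$ for which $y_i\cos(\omega\langle g_i,w\rangle)\ge1-\eta$ for every $i$. Each condition confines a phase to an arc of normalized length $p=p(\eta)>0$. For large $\omega$ we have $|\mathcal N|p^n\ge1$, and the second moment method gives
$$\mathbb P\big(\min_wL_r\le\eta/2\big)\ge\tfrac12\exp(-Ce^{-\omega/2}n).$$
The minimum is $\omega n^{-1/2}$-Lipschitz in $G$. If its mean exceeded $3\eta/4$, Gaussian concentration would bound this probability by $\exp(-\eta^2n/(32\omega^2))$, which is impossible for large $\omega$ and $n$. So the mean is at most $3\eta/4$, and concentration gives the claim. ∎
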